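# A Short Proof of Horizon-Independent Minimax Optimality in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Malek and Bartlett gave a strategy for online linear regression that needs neither the horizon nor the future covariates. Their main theorem says that it is minimax optimal against an adversary limited by a covariate budget $\Sigma$, a label budget $\gamma_0$ and label bounds $B_t$. We give a short, elementary proof with no backward induction. A telescoping identity bounds the regret by $\gamma_0$, and covariates on a single line force this regret on every learner. The lower bound holds at all large horizons, provided that $\sum_t B_t^2/t=\infty$ and $\gamma_0\ge B_k^2$ for some $k$. Examples show that the claim is false if any of these three qualifications is deleted.

## 1 Introduction

Online linear regression is a repeated game. In round $t$, the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then sees a label $y_t$. An adversary chooses the covariates and labels adaptively and decides when to stop. The regret after $T$ rounds is
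$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$

Bartlett et al. [2015] found a minimax strategy, called (MMS) below, for suitable covariates known in advance. Malek and Bartlett [2018] showed how to run it online. Their main result (Theorem 3) is that, under three constraints on the adversary, it achieves the minimax regret $\gamma_0$ without knowing $T$.

Their proof starts from the fixed-design theorem and introduces an auxiliary game with early stopping. They solve this game by backward induction, using rank-one updates of pseudoinverses to track the comparator's loss. A spectral argument then extends each legal covariate sequence to one that exhausts the budget $\Sigma$.

**Our contributions.** We replace all of these steps by three observations.

1. The regret of (MMS) has a closed form at every time, whether or not the budget is exhausted. The upper bound can be read off from it.
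2. When the prediction of (MMS) lies in $[-B_t,B_t]$, one of the labels $\pm B_t$ costs any other learner at least as much as it costs (MMS).
3. The adversary needs only one direction in $\mathbb R^d$. If its covariates are scaled by the label bounds, all three constraints follow from two scalar inequalities.

The proof is self-contained. It covers every dimension, every $\Sigma\succ0$, and label bounds that need not be constant, monotone or bounded.

The theorem does need qualifications. It is false that the value is $\gamma_0$ for all parameters, and false that (MMS) is optimal at every fixed horizon. We prove that, if $\sum_tB_t^2/t=\infty$, then for every $\gamma_0\ge0$ it is optimal at all large horizons and in the game whose length the adversary chooses. The value is $\gamma_0$ unless the constraints force all covariates to vanish. When the series converges, we obtain the result for an explicit range of $\gamma_0$.

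**Outline.** Section 3 defines the strategy and the constraints. Section 4 states and proves the theorem, and Section 5 gives the counterexamples. Appendix A, which the main proof does not use, gives a short proof of a logarithmic regret bound.

## 2 Related Work

Worst-case analysis of online linear regression goes back to Foster [1991]. Vovk [2001] and Azoury and Warmuth [2001] obtained logarithmic regret for a variant of ridge regression. Telescoping quadratic forms and log-determinants is standard in that literature.

Takimoto and Warmuth [2000] studied the recursion $p_{t-1}=p_t+p_t^2$, and Bartlett et al. [2015] extended it to fixed-design regression. Two formulas below have their origin in the latter paper: Lemma 1 in the case $D_T=0$, and a matrix version of (6).

The forward recursion and the constraints are due to Malek and Bartlett [2018]. From the proof of their Lemma 5 we also take the idea of interpolating between one nonzero covariate and a long one-dimensional sequence, and then rescaling. Their long sequence is constant, and their argument does not check the continuation constraint at intermediate rounds. Our choice of sequence makes that check short. Lemma 2 is a version of the familiar equalizer argument. We know of no other proof of their theorem.

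Gaillard et al. [2019] found the optimal leading constant for the fixed-design regret. Chen et al. [2026] showed that sublinear regret is impossible against unconstrained online covariates when $d>1$, so some restriction on the adversary is needed.

## 3 The Strategy and the Constraints

Fix $\Sigma\succ0$, $\gamma_0\ge0$ and positive label bounds $B_1,B_2,\dots$. Write
$$s_t=\sum_{i\le t}y_ix_i,\qquad \Pi_t=\sum_{i\le t}x_ix_i^\top .$$

The forward recursion starts from $P_0=\Sigma^{-1}$. Given $x_t$, let $h_t\ge0$ solve $h_t(1+h_t)=x_t^\top P_{t-1}x_t$, and set
$$P_t=P_{t-1}-\frac{P_{t-1}x_tx_t^\top P_{t-1}}{(1+h_t)^2}.\tag{1}$$
(In the notation of Malek and Bartlett, $b_t^2=h_t(1+h_t)$ and $a_t=h_t/(1+h_t)$.) The strategy predicts
$$m_t=x_t^\top P_ts_{t-1}.\tag{MMS}$$

By Cauchy–Schwarz, $P_t\succeq P_{t-1}/(1+h_t)\succ0$. Multiplying (1) by $x_t$ gives $P_tx_t=P_{t-1}x_t/(1+h_t)$, and therefore
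$$h_t=x_t^\top P_tx_t,\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t.\tag{2}$$

With $\dagger$ denoting the pseudoinverse, define
$$\gamma_t=\gamma_0-\sum_{i\le t}B_i^2h_i,\qquad D_t=s_t^\top(\Pi_t^\dagger-P_t)s_t .$$
Labels are *legal* if $|y_t|\le B_t$ for all $t$. A covariate sequence $x_1^T$ belongs to $\mathcal{ABC}(\Sigma,\gamma_0)$ if the following hold for all $t\le T$:

- $(\mathcal A)$ Covariate budget: $\Pi_t\preceq P_t^{-1}$.
- $(\mathcal B)$ Box condition: $\sum_{i<t}|x_t^\top P_tx_i|\,B_i\le B_t$. Equivalently, $|m_t|\le B_t$ for all legal labels.
- $(\mathcal C)$ Continuation condition: $D_t\le\gamma_t$ for all legal labels.

*A note on the source.* We worked from the supplement of Malek and Bartlett [2018] and follow its numbering. The definitions and their Theorem 3 are restated from that supplement and from our recollection of the main text. The supplement sometimes omits the weights $B_i$ in $(\mathcal B)$, but its proof of Theorem 4 requires $|m_t|\le B_t$, which is the form above.

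## 4 Minimax Optimality

Consider plays of length $T$ with covariates in $\mathcal{ABC}(\Sigma,\gamma_0)$ and legal labels. Let $U_T$ be the worst-case regret of (MMS) over these plays. Let $V_T$ be the infimum of the worst-case regret over all strategies, including those that know $T$. Clearly $V_T\le U_T$.

We call (MMS) *horizon-independent minimax optimal* if $\sup_TU_T=\sup_TV_T$. In that case it is minimax in the game whose length the adversary chooses, and announcing the length to the learner does not lower the value.

**Theorem 1.** *Let $\Sigma\succ0$, $\gamma_0\ge0$ and $B_t>0$ for all $t$.*

1. *For every $T$, $U_T\le\gamma_0$.*
2. *If there are $k\le T$ and $a>1$ such that*
$$B_k^2\le\gamma_0\le\frac{a-1}{a+1}\sum_{t=k}^T\frac{B_t^2}{t+a},\tag{3}$$
*then $V_T=U_T=\gamma_0$. The lower bound holds even if the learner sees all covariates in advance.*
3. *If $\gamma_0<B_t^2$ for all $t$, then $V_T=U_T=0$ for every $T$.*

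*In particular, if $\sum_tB_t^2/t=\infty$, then (MMS) is horizon-independent minimax optimal and $U_T=V_T$ for all large $T$. The minimax regret is then $\gamma_0$, except in case 3.*

The growth assumption in Lemma 5 of Malek and Bartlett concerns the sums $\sum_{t\le T}B_t^2/(t+\log(T+1))$, which must reach $\gamma_0$. If these sums are unbounded, then $\sum_tB_t^2/t=\infty$, and Theorem 1 covers every $\gamma_0$. If $\sum_tB_t^2/t$ converges, taking $a=\log(T+1)$ in (3) gives their threshold up to a factor $1-O(1/\log T)$, with the sum started at $k$. We do not claim their exact threshold in that case.

The proof uses one lemma for each observation in the introduction.

### 4.1 Calculating the Regret

**Lemma 1.** *For all covariates, all labels and all $T$, the regret of (MMS) is*
$$R_T=\sum_{t=1}^Ty_t^2h_t+D_T.\tag{4}$$

*Proof.* Expanding $s_t=s_{t-1}+y_tx_t$ and using (2),
$$s_t^\top P_ts_t-s_{t-1}^\top P_{t-1}s_{t-1}=2y_tm_t+y_t^2h_t-m_t^2=y_t^2(1+h_t)-(m_t-y_t)^2 .$$
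Summing over $t$ shows that the loss of (MMS) is $\sum_ty_t^2(1+h_t)-s_T^\top P_Ts_T$. Subtract the least squares loss, $\sum_ty_t^2-s_T^\top\Pi_T^\dagger s_T$. $\square$

**Lemma 2.** *Suppose that $x_1^T$ satisfies $(\mathcal B)$ and that $D_T=0$ for all labels. Then legal labels can force regret at least $\sum_{t\le T}B_t^2h_t$ on any learner, even one that knows $x_1^T$.*

*Proof.* Play $y_t=B_t$ if $\hat y_t\le m_t$, and $y_t=-B_t$ otherwise. Since $|m_t|\le B_t$, the point $m_t$ lies between $\hat y_t$ and $y_t$. Hence $(\hat y_t-y_t)^2\ge(m_t-y_t)^2$. The learner's regret is therefore at least that of (MMS) on the same data, which is $\sum_tB_t^2h_t$ by (4). $\square$

### 4.2 Spending the Label Budget

It remains to find an allowed sequence for which Lemma 2 gives $\gamma_0$.

**Lemma 3.** *If (3) holds, there is $x_1^T\in\mathcal{ABC}(\Sigma,\gamma_0)$ with $\sum_{t\le T}B_t^2h_t=\gamma_0$ and $D_T=0$ for all labels.*

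*Proof.* We will take $x_t=c_tv$ for a fixed vector $v$, where
$$(c_1,\dots,c_T)=(0,\dots,0,\;B_k,\;\lambda B_{k+1},\dots,\lambda B_T),\qquad \lambda\in[0,1].$$
Put $\pi_t=\sum_{i\le t}c_i^2$ and $\mu_t=\sum_{i\le t}c_iB_i$. The ratio $c_t/B_t$ is nonincreasing from round $k$ on, so $c_rc_iB_i\le B_rc_i^2$ whenever $i<r$. Summing over $i\le t$ gives
$$c_r\mu_t\le B_r\pi_t\qquad(t<r\le T).\tag{5}$$

Define positive scalars by $p_T=1/\pi_T$ and $p_{t-1}=p_t+c_t^2p_t^2$, and let $\eta_t=c_t^2p_t$. Then $1/p_r-1/p_{r-1}=c_r^2/(1+\eta_r)$. Summing over $r>t$ gives
$$0\le\frac1{p_t}-\pi_t=\sum_{r>t}\frac{c_r^2\eta_r}{1+\eta_r}\le\sum_{r>t}c_r^2\eta_r.\tag{6}$$
In particular, $p_t\pi_t\le1$.

*Choosing $\lambda$.* The sum $G=\sum_tB_t^2\eta_t$ is continuous in $\lambda$. At $\lambda=0$ it equals $B_k^2\le\gamma_0$. At $\lambda=1$, (6) gives $1/p_t\le\pi_t+G$. So, by the AM–GM inequality,
$$B_t^2\eta_t=B_t^4p_t\ge\frac{2B_t^2}{t+a}-\frac{\pi_t+G}{(t+a)^2}\qquad(k\le t\le T).$$
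Let $H=\sum_{t=k}^TB_t^2/(t+a)$. Sum over $t$, using $\pi_t=\sum_{i=k}^tB_i^2$ and
$$\sum_{t\ge i}\frac1{(t+a)^2}\le\frac1{i+a-1}\le\frac{1+1/a}{i+a}.$$
The result is $G\ge2H-(1+1/a)H-G/a$, that is, $G\ge\frac{a-1}{a+1}H\ge\gamma_0$. By the intermediate value theorem, we can fix $\lambda$ with $G=\gamma_0$.

*Choosing $v$.* Take any $v$ with $v^\top\Sigma^{-1}v=p_0$. By (2), the positive numbers $v^\top P_tv$ obey the same recursion as the $p_t$, and the two sequences agree at $t=0$. The map $p\mapsto p+c_t^2p^2$ is injective on $[0,\infty)$, so $v^\top P_tv=p_t$ for all $t$. Hence
$$h_t=\eta_t,\qquad \sum_tB_t^2h_t=\gamma_0,\qquad \gamma_t=\sum_{r>t}B_r^2\eta_r .$$

*Checking the constraints.* Condition $(\mathcal A)$ reads $\pi_tvv^\top\preceq P_t^{-1}$, which is equivalent to $p_t\pi_t\le1$.

For $(\mathcal B)$, inequality (5) gives
$$\sum_{i<t}|x_t^\top P_tx_i|B_i=p_tc_t\mu_{t-1}\le p_t\pi_{t-1}B_t\le B_t .$$

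For $(\mathcal C)$, we have $D_t=0\le\gamma_t$ when $t<k$. When $t\ge k$, we have $v^\top\Pi_t^\dagger v=1/\pi_t$, so
$$D_t=\Big(\sum_{i\le t}y_ic_i\Big)^2\,\frac{p_t}{\pi_t}\Big(\frac1{p_t}-\pi_t\Big).$$
This vanishes at $t=T$. For legal labels, $p_t\le1/\pi_t$ and (6), followed by (5), give
$$D_t\le\frac{\mu_t^2}{\pi_t^2}\sum_{r>t}c_r^2\eta_r\le\sum_{r>t}B_r^2\eta_r=\gamma_t.\qquad\square$$

### 4.3 Proof of Theorem 1

By Lemma 1 and $(\mathcal C)$, the regret of (MMS) is at most $\sum_{t\le T}B_t^2h_t+\gamma_T=\gamma_0$. This is part 1. Applying Lemma 2 to the sequence of Lemma 3 gives part 2.

For part 3, suppose that $x_t$ is the first nonzero covariate. With $y_t=B_t$, we have $D_t=B_t^2-B_t^2h_t$ and $\gamma_t=\gamma_0-B_t^2h_t$. So $(\mathcal C)$ requires $B_t^2\le\gamma_0$, and in case 3 only zero covariates are allowed. On these, (MMS) has regret zero, and zero labels give every strategy nonnegative regret.

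Finally, if $\sum_tB_t^2/t=\infty$ and $B_k^2\le\gamma_0$, then (3) holds with $a=2$ for all large $T$. $\square$

**The intermediate results.** Lemmas 1 and 2 use only (2), so they also apply to matrices generated backwards from $P_T=\Pi_T^\dagger$. Under $(\mathcal B)$, they give the fixed-design value $\sum_tB_t^2h_t$ of Bartlett et al. [2015].

They also solve the early-stopping game. Set $\gamma_0$ equal to that value, and assume $(\mathcal B)$ and $(\mathcal C)$. By (4), the regret of (MMS) grows by at most $\gamma_t-D_t$ after round $t$, whenever the game stops. Playing the labels of Lemma 2 in rounds $t+1,\dots,T$ forces at least this increase on any learner. Thus the value-to-go is $\gamma_t-D_t$, as in Theorem 4 of Malek and Bartlett.

## 5 Why the Qualifications Are Needed

Part 3 of Theorem 1 shows that a positive $\gamma_0$ can be the value only if $\gamma_0\ge B_k^2$ for some $k$. We now treat the other qualifications.

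**Short horizons.** Let $d=1$, $\Sigma=1$, $B_1=B_2=1$ and $\gamma_0=3$. Take $x_1=x_2=\varepsilon$ with $0<\varepsilon^2\le1/2$. Then $P_t\le1$ and $h_t\le\varepsilon^2$, so $(\mathcal A)$ and $(\mathcal B)$ hold. So does $(\mathcal C)$, since $D_t\le2\le\gamma_t$. On the labels $(1,1)$, (4) gives $R_2\ge2-4\varepsilon^2$. Hence $U_2\ge2$.

Now consider the learner that predicts $0$ and then $\rho y_1$, where $\rho=x_1x_2/\Pi_2$. If $\Pi_2=0$, it predicts $0$ and has no regret. Otherwise $|\rho|\le1/2$, and its regret is
$$\rho^2y_1^2+\frac{x_1^2y_1^2+x_2^2y_2^2}{x_1^2+x_2^2}\le\frac54 .$$
Thus $V_2<U_2$, even when $B_t=1$ for all $t$.

**Rapidly decaying label bounds.** In the same example, let $\sum_{t>2}B_t^2\le1/2$, and let the second learner predict $0$ after round 2. The comparator's loss is nondecreasing in $T$, so this learner's regret never exceeds $7/4$. Since $U_2\ge2$, (MMS) is not minimax even when the adversary chooses the horizon. Some growth assumption is therefore required.

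**Rounds before $k$.** The growth assumption cannot count rounds in which the covariate is forced to vanish. Let $B_1=1$, $\sum_{t>1}B_t^2=0.1$ and $\gamma_0=0.4$. Then
$$B_2^2\le\gamma_0\le\sum_{t\le2}\frac{B_t^2}{t+\log3}.$$
However, $(\mathcal C)$ forces $x_1=0$, so always predicting $0$ has regret at most $0.1$.

## 6 Conclusion

Identity (4) explains the continuation constraint: it bounds the only term of the regret that the label budget does not already count. The matching lower bound needs one direction and one scalar parameter. Together they determine the value of the game for every $\gamma_0$ when $\sum_tB_t^2/t=\infty$. When the series converges, we have not determined the exact set of budgets for which (MMS) is optimal.

## A A Logarithmic Regret Bound

Theorem 5 of Malek and Bartlett bounds the regret on sequences that exhaust the covariate budget. A direct argument gives a bound with a smaller leading constant.

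**Theorem 2.** *Suppose that the $P_t$ satisfy (2) and $P_T=\Pi_T^\dagger$. Let $b\ge\max_{t\le T}B_t$ and $W=\sum_{t\le T}B_t^2/b^2$. On legal labels, (MMS) satisfies*
$$R_T\le\sum_{t=1}^TB_t^2h_t\le db^2\Big(1+\ln\Big(1+\frac Wd\Big)\Big).$$

*Proof.* The first inequality is Lemma 1. The second is trivial if all covariates vanish. Otherwise, every $P_t$ is supported on the span of the covariates, and the bound increases with $d$. We may therefore assume $\Pi_T\succ0$, so that every $P_t\succ0$.

Put $Q_t=P_0^{1/2}P_t^{-1}P_0^{1/2}$ and $z_t=P_0^{1/2}x_t/\sqrt{1+h_t}$. The Sherman–Morrison formula and (2) give
$$Q_0=I,\qquad Q_t=Q_{t-1}+z_tz_t^\top,\qquad h_t=z_t^\top Q_{t-1}^{-1}z_t\le\|z_t\|^2 .$$
The condition $P_T^{-1}=\Pi_T$ becomes $I+\sum_tz_tz_t^\top=\sum_t(1+h_t)z_tz_t^\top$. Taking traces,
$$\sum_th_t^2\le\sum_th_t\|z_t\|^2=d.\tag{7}$$

Let $M=W/d$ and $g_t=z_t^\top(Q_{t-1}+MI)^{-1}z_t\le h_t$. Since $Q_{t-1}+MI\succeq2\sqrt M\,Q_{t-1}^{1/2}$, Cauchy–Schwarz gives $g_t^2\le h_t\|z_t\|^2/(4M)$. Hence $\sum_tg_t^2\le d/(4M)$.

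Define $\Phi_t=\ln\det(Q_t+MI)-\ln\det Q_t\ge0$. By the matrix determinant lemma,
$$\Phi_{t-1}-\Phi_t=\ln(1+h_t)-\ln(1+g_t)\ge\max\{0,\;h_t-h_t^2/2-g_t\}.$$
With $w_t=B_t^2/b^2\le1$, it follows that
$$w_th_t\le\Phi_{t-1}-\Phi_t+h_t^2/2+w_tg_t .$$
Sum over $t$, using (7), Cauchy–Schwarz and $\sum_tw_t^2\le W$:
$$\sum_tw_th_t\le d\ln(1+M)+\frac d2+\sqrt{\frac{Wd}{4M}}=d\ln\Big(1+\frac Wd\Big)+d.\qquad\square$$

Since $1+W/d\le(1+W/2)^2$, the choice $b=\|B_1^T\|_\infty/\|\Sigma\|_2$ yields the bound displayed in their Theorem 5 whenever $\|B_1^T\|_\infty\le\|\Sigma\|_2\le1$. This is the range used in the proof of their Lemma 12. Some normalization is needed. For $d=T=B_1=1$ and $x_1^2=2\Sigma$, the worst-case regret is $1$, while their displayed bound tends to $0$ as $\Sigma\to\infty$.

For $B_t=B$, Theorem 2 bounds the regret of the fixed-design strategy by $dB^2(1+\ln(1+T/d))$ on every covariate sequence. Gaillard et al. [2019] obtained this bound for it under $(\mathcal B)$, and asked whether the known $2dB^2\ln T$ bound could be improved without that condition. Theorem 2 shows that it can.
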